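# The Approximability of Tucker Decomposition under a Soft Size Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best Tucker decomposition of an order-$N$ tensor with at most $c$ parameters can be approximated within a factor $N$ in squared error using higher-order singular values. We study how much a slightly softened budget improves this factor. For $N\ge3$ and $0<\varepsilon\le1/\ln N$, we give a randomized algorithm, polynomial in the size of the dense input, that uses at most $(1+\varepsilon)c$ parameters and has approximation factor
$$O\left(N\sqrt{\frac{\log(2/\varepsilon)}{\log(2N/\varepsilon)}}\right).$$
The same factor holds with at most $c$ parameters if an additive $\varepsilon$ is allowed in the relative error. In particular, $(1+o(1))c$ parameters suffice for a factor $o(N)$, whatever the ranks. Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, our factor is optimal up to an absolute constant for all large $N$ and all $\varepsilon$ in this range. Under the same assumptions, doubling the budget still leaves a factor $\Omega(N/\sqrt{\log N})$.

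## 1 Introduction

A Tucker decomposition compresses a tensor $\mathcal X\in\mathbb R^{I_1\times\dots\times I_N}$ into a core of shape $\mathbf r=(R_1,\dots,R_N)$ and $N$ factor matrices. Its size is $\prod_nR_n+\sum_nI_nR_n$. Ghadiri, Fahrbach, Fu and Mirrokni (2023) asked how to minimize the squared reconstruction error when the size is at most $c$. Write $\mathrm{OPT}(c)$ for the minimum. Their algorithm achieves error $N\cdot\mathrm{OPT}(c)+\varepsilon\|\mathcal X\|^2$.

The factor $N$ comes from the higher-order singular value decomposition (HOSVD). HOSVD truncates each mode separately and may pay $N$ times, while an optimal solution can discard the same part of the tensor in every mode and pay once. Fahrbach and Ghadiri (2025) showed that HOSVD, its sequential variant and higher-order orthogonal iteration can all lose the full factor. Enlarging every rank by a constant factor is not a cheap remedy, since the core then grows by $2^{\Omega(N)}$. This leads to our question:

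> *If a few more than $c$ parameters are allowed, how close to $\mathrm{OPT}(c)$ can an efficient algorithm get?*

### 1.1 Our contributions and techniques

Define
$$\alpha(N,\varepsilon)=N\sqrt{\frac{\ln(2/\varepsilon)}{\ln(2N/\varepsilon)}}.$$

**Theorem 1.1.** *Let $N\ge3$ and $0<\varepsilon\le1/\ln N$. Given a dense tensor and a feasible budget $c$, a randomized polynomial-time algorithm finds, with probability at least $2/3$, Tucker decompositions with*

- *(a) size at most $(1+\varepsilon)c$ and error $O(\alpha(N,\varepsilon))\cdot\mathrm{OPT}(c)$;*
- *(b) size at most $c$ and error $O(\alpha(N,\varepsilon))\cdot\mathrm{OPT}(c)+\varepsilon\|\mathcal X\|^2$.*

**Theorem 1.2.** *Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There are absolute constants $c_0,N_0>0$ such that, for each fixed $N\ge N_0$, no randomized polynomial-time algorithm guarantees either of the following:*

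- *(a) size at most $(1+\varepsilon)c$ and error at most $c_0\,\alpha(N,\varepsilon)\,\mathrm{OPT}(c)+\varepsilon\|\mathcal X\|^2$, for any fixed $0<\varepsilon\le1/\ln N$;*
- *(b) size at most $Fc$ and error at most $\dfrac{c_0N}{\ln(2F)\sqrt{\ln N}}\,\mathrm{OPT}(c)$, for any fixed $1\le F\le e^{\sqrt N}$.*

The proofs have three main parts.

1. We reduce Tucker approximation to *spectral trimming*, where one deletes a light set of outliers so that many covariance matrices have small spectral tails (Section 3). The loss in this reduction does not depend on the mode sizes.
2. We solve spectral trimming by Gaussian rounding of a semidefinite program whose coefficients depend on its own solution (Section 4).
3. We match the algorithm with a reduction built on a family of noncommuting projectors (Section 5). Their failure to commute is what gives the square root in the lower bound.

The improvement over HOSVD is asymptotic in $N$. Our constants are large, and we make no practical claim. For constant $\varepsilon$, the upper bound $O(N\sqrt{\log\log N/\log N})$ exceeds the lower bound by a factor $O(\sqrt{\log\log N})$.

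### 1.2 Related works

**Core shapes and error bounds.** The factor $N$ goes back to De Lathauwer et al. (2000); see also Hackbusch (2019). Amsel et al. (2026, Problem 6.1) ask for a better polynomial-time bound at prescribed ranks. Our algorithm also works at prescribed ranks, with the additive term of Theorem 1.1(b). Song et al. (2019) and Mahankali et al. (2022) obtain relative-error tensor approximations by increasing the ranks or by spending time exponential in them. We know of no earlier $o(N)$ factor in polynomial time for arbitrary ranks and Tucker size $O(c)$.

**Techniques.** Lemma 3.2 combines the least-squares estimator of Personick (1971) with the variance recursion of Kesten and Stigum (1966). Our rounding uses Gaussian thresholds as in Karger et al. (1998), and our fixed-point search follows the relaxation method of Motzkin and Schoenberg (1954). Hardt and Moitra (2013) connected outlier-robust subspace recovery to small-set expansion. The use of shuffled lists of graph vertices in reductions comes from Raghavendra and Steurer (2010) and Raghavendra et al. (2012). Lemma 5.4 adapts the trace-exponential method of Ahlswede and Winter (2002).

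## 2 Preliminaries

**Notation.** Tensor norms are Frobenius norms, and unmarked matrix norms are operator norms. For $\rho\succeq0$, let $\operatorname{tail}_R(\rho)$ be the sum of all but its $R$ largest eigenvalues. By Ky Fan's principle, the sum of its $m$ smallest eigenvalues is at most $\operatorname{Tr}(E\rho)$ whenever $0\preceq E\preceq I$ and $\operatorname{Tr}E\ge m$. A *density matrix* is positive semidefinite with trace one. All projectors are orthogonal.

**Tensor products.** We abbreviate $\mathcal X\times_nA_n$ to $A_n\mathcal X$. Matrices acting on different modes commute. The mode-$n$ unfolding is $X_{(n)}$, and $\rho_n=X_{(n)}X_{(n)}^\top$.

**Tucker decomposition.** The optimal error for shape $\mathbf r$ is
$$L(\mathcal X,\mathbf r)=\min\Big\|\mathcal X-\prod_n(I-Q_n)\mathcal X\Big\|^2,$$
where $Q_n$ ranges over projectors of rank $I_n-R_n$. Since $I-\prod_n(I-Q_n)\preceq\sum_nQ_n$,
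$$\max_n\operatorname{tail}_{R_n}(\rho_n)\le L(\mathcal X,\mathbf r)\le\sum_n\operatorname{tail}_{R_n}(\rho_n).\tag{1}$$
The error of HOSVD is at most the right side.

**Model.** The input lists all $\prod_nI_n$ rational entries. We follow the usual convention of treating real arithmetic, eigendecompositions, Gaussian sampling and semidefinite programming as exact polynomial-time operations.

In Sections 3 and 4, $N$ exceeds a large absolute constant, since HOSVD suffices otherwise. We restrict each mode to the range of $\rho_n$ and cap $R_n$ accordingly, so $\rho_n\succ0$.

## 3 Reduction to spectral trimming

### 3.1 Measuring the modes

**Definition 3.1.** A *measurement* of mode $n$ is a finite family of matrices $M_{n,z}\succeq0$ with sum $I$. When several modes are measured, a joint outcome $(z_n)$ has *weight* $\langle\mathcal X,\prod_nM_{n,z_n}\mathcal X\rangle$. We write $\int$ for summation against these weights and omit outcomes of weight zero.

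For tuples $A=(A_1,\dots,A_N)$ of symmetric matrices, define an inner product and a self-adjoint operator $\Omega$ by
$$\langle A,B\rangle=\sum_n\langle A_n\mathcal X,B_n\mathcal X\rangle,\qquad\langle A,\Omega B\rangle=\frac1{N-1}\sum_{m\ne n}\langle A_m\mathcal X,B_n\mathcal X\rangle.$$
Then $\Omega\preceq I$ and
$$\Big\|\sum_nA_n\mathcal X\Big\|^2=\langle A,(I+(N-1)\Omega)A\rangle.\tag{2}$$
Let $\mathcal W$ be spanned by the eigenvectors of $\Omega$ with eigenvalue at least $N^{-1/3}$. The next lemma says that one set of measurements can estimate every tuple in $\mathcal W$.

**Lemma 3.2.** *In polynomial time one can compute measurements, with at most $I_n^4$ outcomes in mode $n$, with the following property. Every $A\in\mathcal W$ can be written as $A_n=\sum_za_n(z)M_{n,z}$ with*
$$\|a\|^2:=\sum_n\int a_n(z_n)^2\le3N^{2/3}\|A\|^2.$$

The proof is in Appendix A.

### 3.2 Spectral trimming problem

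**Definition 3.3.** A *spectral trimming* instance consists of weights $\mu_z>0$ for $z\in Z$ and at most $N$ modes. Mode $n$ has a rank $R_n$ and matrices $\rho_{n,z}\succeq0$ with trace $\mu_z$. For $T\subseteq Z$, write $\rho_n(T)=\sum_{z\notin T}\rho_{n,z}$. The instance is *good* if $\operatorname{tail}_{R_n}(\rho_n(\varnothing))\le1$ for all $n$ and some $T^*$ satisfies
$$\mu(T^*)\le2,\qquad\sum_n\operatorname{tail}_{R_n}(\rho_n(T^*))\le19N^{5/6}.$$

Assign each mode of $\mathcal X$ independently and uniformly to a set $\mathcal A$ or $\mathcal B$. Measure the modes in $\mathcal B$ using Lemma 3.2. For a joint outcome $z$, let $M_z=\prod_{m\in\mathcal B}M_{m,z_m}$, and let $\mu_z$ be its weight. For $n\in\mathcal A$, let $\rho_{n,z}$ be the mode-$n$ Gram matrix of $M_z^{1/2}\mathcal X$.

For any $T$ and any projectors $Q_n$,
$$\Big\|\mathcal X-\prod_{n\in\mathcal A}(I-Q_n)\mathcal X\Big\|^2\le\mu(T)+\sum_{n\in\mathcal A}\operatorname{Tr}(Q_n\rho_n(T)).\tag{3}$$
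To see this, insert $I=\sum_zM_z$. Then bound $I-\prod(I-Q_n)$ by $I$ for $z\in T$ and by $\sum Q_n$ for $z\notin T$.

**Lemma 3.4.** *If $L(\mathcal X,\mathbf r)\le1$, this instance is good with probability at least $0.95$.*

*Proof.* The first condition follows from (1). Let $Q=(Q_n)$ be optimal, so $\|Q\|^2\le N$. Let $A$ be its projection onto $\mathcal W$, with coefficients $a$ from Lemma 3.2. Measure each $n\in\mathcal A$ with $\{I-Q_n,Q_n\}$, with outcome $q_n\in\{0,1\}$. Put
$$f=\frac2N\sum_{n\in\mathcal A}q_n,\qquad\hat f(z)=\frac2N\sum_{m\in\mathcal B}a_m(z_m).$$
Expanding the square gives
$$\int(\hat f-f)^2\le\frac4{N^2}\Big(\Big\|\sum_{m\in\mathcal B}A_m\mathcal X-\sum_{n\in\mathcal A}Q_n\mathcal X\Big\|^2+\|a\|^2\Big),$$
because the cross terms on the two sides agree.

Over the random partition, the squared tensor norm has mean
$$\tfrac14\Big\|\sum_n(A_n-Q_n)\mathcal X\Big\|^2+\tfrac14\|A+Q\|^2\le\tfrac14(1+N^{2/3})N+N.$$
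Here we used (2) and $Q-A\perp\mathcal W$. Hence $\int(\hat f-f)^2$ has mean at most $18N^{-1/3}$. With probability at least $0.95$ it is at most $\xi^2$, where $\xi=19N^{-1/6}$.

Take $T^*=\{z:\hat f(z)\ge\xi\}$. The event $f>0$ has weight at most $L(\mathcal X,\mathbf r)\le1$. The event $\{f=0,\ \hat f\ge\xi\}$ also has weight at most $1$. Thus $\mu(T^*)\le2$. By Cauchy–Schwarz,
$$\sum_{n\in\mathcal A}\operatorname{Tr}(Q_n\rho_n(T^*))=\frac N2\int f\,\mathbf 1_{\hat f<\xi}\le\frac N2\int(\xi+|f-\hat f|)\mathbf 1_{f>0}\le N\xi.\qquad\square$$

## 4 Algorithm

**Theorem 4.1.** *Let $N^{-1/40}\le\varepsilon\le1/\ln N$ and $p_n=\lfloor\varepsilon R_n/(2N)\rfloor$. On a good instance, Algorithm 1 runs in polynomial time and returns $T$ with*
$$\mathbb E\Big[\mu(T)+\sum_n\operatorname{tail}_{R_n+p_n}(\rho_n(T))\Big]=O\Big(N\sqrt{\ln(1/\varepsilon)/\ln N}\Big).$$

We use the parameters
$$\eta=\varepsilon^2/N,\qquad h=1/(\varepsilon N),\qquad\kappa=\sqrt{h/\eta}=\varepsilon^{-3/2},\qquad M=\lceil1/\varepsilon\rceil.$$

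### 4.1 A self-consistent relaxation

The relaxation has a matrix variable $C$ that stands for $\mathbf 1_{T^*}\mathbf 1_{T^*}^\top$. Its coefficients depend on a guess $\bar y\in[\eta,\infty)^Z$ for the diagonal of $C$. Given $\bar y$, let $T_0=\{z:\bar y_z>h\}$.

**Active modes.** Fix a mode and drop its subscript. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\rho(T_0)$, padded with zeros. Call the mode *active* if $m\lambda_{R+m}\ge\varepsilon^2$ for some integer $m\in(p,MR]$. In that case take the largest such $m$, put $\theta=\varepsilon^2/m$, and let $H$ be the span of the top $R+m$ eigenvectors.

For $z\notin T_0$, write the compression of $\rho_z$ to $H$ as $\sum_{j\in J_z}\psi_j\psi_j^\top$, with disjoint index sets $J_z$. An index $j\in J_z$ inherits all quantities attached to $z$, so that $\bar y_j=\bar y_z$, for example. Let $\Phi$ have columns $\sqrt{\omega_j}\,\psi_j\in H$, where $\omega_j=\sqrt{\bar y_j/\eta}\in[1,\kappa]$. Set
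$$W=(\Phi\Phi^\top)^{-1}\Phi,\qquad P=\Phi^\top W.$$
Then $P$ is a projector. Since $\Phi\Phi^\top\succeq\theta I$ and $m>\varepsilon R/(2N)$,
$$\|W\|^2\le1/\theta,\qquad P_{jj}\le\kappa\|\psi_j\|^2/\theta,\qquad\operatorname{Tr}P=R+m\le3Nm/\varepsilon.\tag{4}$$

**The program.** Let $\mathcal K(\bar y)$ be the set of symmetric matrices $C$, with diagonal $y$, that satisfy
$$C\succeq0,\quad0\le C_{zz'}\le y_z\le1,\quad\sum_z\mu_zy_z\le2,\quad\sum_{z,z'}\mu_z\mu_{z'}C_{zz'}\le4,\tag{5}$$
and for which each active mode has a matrix $K$ and a number $\ell\ge0$ with
$$0\preceq K\preceq\operatorname{diag}(y_j),\qquad K_{jj}\le y_jP_{jj},\qquad\operatorname{Tr}K\le m,\tag{6}$$
$$\sum_iK_{ij}^2/C_{ij}\le K_{jj}\quad\text{for all }j,\tag{7}$$
$$\operatorname{Tr}(PK)\ge(1-\ell)m,\qquad\sum_n\ell_n\le38\varepsilon^{-7/2}N^{5/6}.\tag{8}$$
In (7), $C_{ij}=0$ forces $K_{ij}=0$, and that term is zero. These constraints are semidefinite-representable, and $\mathcal K(\bar y)$ is compact and convex.

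**Lemma 4.2.** *For every $\bar y$, the matrix $C^*=\mathbf 1_{T^*}\mathbf 1_{T^*}^\top$ belongs to $\mathcal K(\bar y)$.*

*Proof.* Constraint (5) is immediate. For an active mode, $H$ meets the bottom eigenspace of $\rho(T^*)$ of codimension $R$ in dimension at least $m$. Choose orthonormal $x_1,\dots,x_m$ in this intersection such that the vectors $\Phi^\top x_i$ are orthogonal. Let $\Pi\preceq P$ project onto the span of the $\Phi^\top x_i$. Let $D$ be the coordinate projector onto the indices belonging to $T^*$.

Since $\|\Phi^\top x_i\|^2\ge\theta$,
$$\operatorname{Tr}(\Pi(I-D))\le\kappa\operatorname{tail}_R(\rho(T^*))/\theta.$$
The matrix $K=D\Pi D$ satisfies (6). It satisfies (7) because $\sum_i\Pi_{ij}^2=\Pi_{jj}$. Applying $t^2\ge2t-1$ to the eigenvalues of $\Pi D\Pi$ on the range of $\Pi$ gives
$$\operatorname{Tr}(PK)\ge\operatorname{Tr}\big((\Pi D\Pi)^2\big)\ge m-2\operatorname{Tr}(\Pi(I-D)).$$
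So (8) holds with $\ell=2\varepsilon^{-7/2}\operatorname{tail}_R(\rho(T^*))$. $\square$

### 4.2 Rounding

Let $s_0=\sqrt{6\ln(1/\varepsilon)}$. Define $s_1$ by $\Pr[\mathcal N(0,1)\ge s_1]=N^{-1/2}$, so that $s_1\ge\frac12\sqrt{\ln N}$.

> **Algorithm 1** `SpectralTrimming`
>
> 1. Start from $C=0$.
> 2. Set $\bar y_z=C_{zz}+\eta$ and replace $C$ by its Frobenius projection onto $\mathcal K(\bar y)$. Repeat until a step has length at most $\eta$. Keep the last $\bar y$ and the resulting $C$.
> 3. For each mode, let $B_n$ project onto the eigenvectors of $\rho_n(T_0)$ with index above $(M+1)R_n$. Put $T_1=\{z\notin T_0:\sum_n\operatorname{Tr}(B_n\rho_{n,z})\ge\mu_z\}$.
> 4. Call $z\notin T_0$ *live* if $y_z\ge\eta$. Draw jointly Gaussian standard variables $g_z$, for live $z$, with correlations $r_{zz'}=C_{zz'}/\sqrt{y_zy_{z'}}$.
> 5. Return $T=T_0\cup T_1\cup\{z\text{ live}:g_z\ge s_0\}$.

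By Lemma 4.2, each projection lowers $\|C-C^*\|_F^2$ by at least the squared step length. Step 2 therefore ends within $|Z|^2/\eta^2+1$ rounds, and at that point
$$y_z\le\bar y_z\le y_z+2\eta.\tag{9}$$

**Lemma 4.3.** *For an active mode, let $\Delta$ be the sum of the $m$ smallest eigenvalues of the compression of $\rho(T)$ to $H$. Then $\mathbb E\Delta=O(s_0/s_1+\varepsilon+\kappa\ell)$.*

*Proof.* We always have $\Delta\le\operatorname{tail}_R(\rho(T_0))\le1$, so we may assume $\ell\le1/4$. We construct a test matrix for Ky Fan's principle. For live $j$, define
$$x_j=\sqrt{\omega_j/\bar y_j}\;WKe_j,\qquad a_j=\sqrt N\,\mathbf 1[g_j\ge s_1],\qquad E=\frac{48}m\sum_{j\text{ live}}a_jx_jx_j^\top.$$
Then $\mathbb Ea_j=1$ and
$$\langle\psi_i,x_j\rangle=(PK)_{ij}/(\bar y_i\bar y_j)^{1/4}.\tag{10}$$
Constraints (5)–(7) give $\|Ke_j\|^2\le y_jK_{jj}\le y_j^2P_{jj}$. Thus $K_{jj}$ and $|(PK)_{jj}|$ are both at most $y_jP_{jj}$. By (4), each sums to at most $3\varepsilon m$ over the indices that are not live. By (6) and (9), we also have
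$$K\operatorname{diag}(\bar y_j)^{-1}K\preceq K\preceq hI.\tag{11}$$

*Operator norm.* By (4) and (11),
$$\|E\|\le\frac{48\sqrt N\,\kappa h}{m\theta}=48\varepsilon^{-9/2}N^{-1/2}\le1.$$

*Trace.* Live indices have $\bar y_j\le3y_j$, so $\sum_{\text{live}}\bar y_j\|\psi_j\|^2\le6$. By (8), (10) and Cauchy–Schwarz,
$$\frac m2\le\sum_{\text{live}}(PK)_{jj}=\sum_{\text{live}}\sqrt{\bar y_j}\langle\psi_j,x_j\rangle\le\Big(6\sum_{\text{live}}\|x_j\|^2\Big)^{1/2}.$$
Hence $\mathbb E\operatorname{Tr}E\ge2m$.

For the variance, (4) gives
$$\|x_j\|^2\le\kappa^2h\|\psi_j\|^2/\theta^2=\varepsilon^{-8}m^2\|\psi_j\|^2/N.$$
Since $0\le r_{ij}\le1$, the Hermite expansion gives $\operatorname{Cov}(a_i,a_j)\le r_{ij}\operatorname{Var}a_j\le\sqrt N\,C_{ij}/\eta$. The last constraint in (5) now yields
$$\operatorname{Var}(\operatorname{Tr}E)=O(\varepsilon^{-18}N^{-1/2}m^2)=O(\varepsilon m^2).$$
So $\operatorname{Tr}E\ge m$ except with probability $O(\varepsilon)$.

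*Cost.* By (10),
$$\operatorname{Tr}(E\rho(T))\le\frac{96}m\sum_{j\text{ live}}a_j\sum_{i\notin T}\frac{K_{ij}^2+((I-P)K)_{ij}^2}{\sqrt{\bar y_i\bar y_j}}.$$
We bound three parts of the double sum in expectation.

- For the terms with $(I-P)K$, use $(\bar y_i\bar y_j)^{-1/2}\le\kappa/\bar y_j$ and (11). They contribute at most $\kappa\operatorname{Tr}((I-P)K)\le\kappa\ell m$.
- For the terms $K_{ij}^2$ with $i$ not live, use $C_{ij}\le\sqrt{\bar y_i\bar y_j}$ and (7). They contribute at most $\sum_{i\text{ not live}}K_{ii}\le3\varepsilon m$.
- For live $i$, we claim that
$$r_{ij}\Pr[g_i<s_0\mid g_j\ge s_1]\le2s_0/s_1.$$
This is trivial if $r_{ij}\le2s_0/s_1$. Otherwise the event forces the part of $g_i$ independent of $g_j$ to have absolute value at least $r_{ij}s_1/2$, and Markov's inequality proves the claim. Since $r_{ij}\sqrt{\bar y_i\bar y_j}\ge C_{ij}$, these terms contribute at most $(2s_0/s_1)\sum_{i,j}K_{ij}^2/C_{ij}\le2ms_0/s_1$.

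Finally, $\Delta\le\operatorname{Tr}(E\rho(T))$ when $\operatorname{Tr}E\ge m$, and $\Delta\le1$ otherwise. $\square$

*Proof of Theorem 4.1.* By (5) and (9), $\mu(T_0)\le4/h=4\varepsilon N$. The live outcomes weigh at most $2/\eta$, and each is selected with probability at most $\varepsilon^3$. They add at most $2\varepsilon N$ in expectation.

The set $T_1$ minimizes $\mu(T')+\sum_n\operatorname{Tr}(B_n\rho_n(T_0\cup T'))$ over all $T'$. Compare it with $T'=T^*$. The matrix $B_n\rho_n(T_0\cup T^*)B_n$ has norm at most $\lambda_{(M+1)R_n+1}\le\varepsilon/R_n$. Its trace is therefore at most $\varepsilon+\operatorname{tail}_{R_n}(\rho_n(T^*))$. It follows that
$$\mu(T_1)+\sum_n\operatorname{Tr}(B_n\rho_n(T))\le2+\varepsilon N+19N^{5/6}=O(\varepsilon N).$$

In each mode, discard the range of $B_n$. Also discard the eigenvectors of $\rho_n(T_0)$ with indices $R+i$ for $m<i\le MR$, taking $m=p$ if the mode is inactive. These have $\lambda_{R+i}<\varepsilon^2/i$, so they cost $O(\varepsilon^2\ln N)=O(\varepsilon)$.

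An inactive mode now has dimension at most $R+p$. In an active mode, discard $m$ further directions of $H$ at cost $\Delta$. By (8), $\kappa\sum_n\ell_n\le38\varepsilon^{-5}N^{5/6}=O(\varepsilon N)$. Lemma 4.3 and $\varepsilon=O(s_0/s_1)$ finish the proof. $\square$

### 4.3 Proof of Theorem 1.1

Enumerate the at most $\prod_nI_n$ feasible shapes $\mathbf r$, and keep the best decomposition found. If $\varepsilon<N^{-1/40}$, then $\alpha(N,\varepsilon)=\Omega(N)$ and HOSVD suffices. It also suffices if $L(\mathcal X,\mathbf r)=0$.

Otherwise, (1) leaves $O(\log N)$ guesses for a rescaling under which $1/2\le L(\mathcal X,\mathbf r)\le1$. For each guess, run Algorithm 1 on the instance of Section 3.2, and again with $\mathcal A$ and $\mathcal B$ exchanged. Abandon any run that meets an infeasible program or exceeds the round bound. Since $|Z|\le\prod_nI_n^4$, this takes polynomial time.

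For a correct guess, both instances are good with probability at least $0.9$. In each mode, keep the top $R_n+p_n$ eigenvectors of $\rho_n(T)$, and let $\mathcal Y$ be the resulting projection of $\mathcal X$. Its error is at most the sum of the bounds (3) for the two runs. By Theorem 4.1 and Markov's inequality, this is $O(\alpha(N,\varepsilon))L(\mathcal X,\mathbf r)$ with probability at least $2/3$. The size is at most $(1+\varepsilon/(2N))^Nc\le(1+\varepsilon)c$. This proves (a).

For (b), truncate $\mathcal Y$ to shape $\mathbf r$ by HOSVD. Mode $n$ has tail at most $\frac{p_n}{R_n+p_n}\|\mathcal Y\|^2\le\frac\varepsilon{2N}\|\mathcal X\|^2$. The new residual is orthogonal to $\mathcal X-\mathcal Y$, so the error grows by at most $\varepsilon\|\mathcal X\|^2/2$. $\square$

## 5 Hardness

We identify a regular graph on $V$ with its random-walk matrix $G$. Inner products and norms of functions on $V$ use the uniform probability measure.

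**Hypothesis 5.1** (Small-Set Expansion; Raghavendra and Steurer, 2010). For every $\gamma>0$ there is $\delta_0>0$ such that it is NP-hard to distinguish:

- **Yes:** some $S\subseteq V$ of measure $\delta_0$ has $\langle\mathbf 1_S,G\mathbf 1_S\rangle\ge(1-\gamma)\delta_0$.
- **No:** every $S$ of measure $\delta_0$ has $\langle\mathbf 1_S,G\mathbf 1_S\rangle\le\gamma\delta_0$.

Necessarily $\delta_0\le2\gamma$, since otherwise a random set rules out every large No instance.

In a No instance, any $f,g:V\to[0,1]$ with means at most $\Lambda\delta_0$, where $\Lambda\ge1$, satisfy
$$\langle f,Gg\rangle\le9\Lambda^2\gamma\delta_0.\tag{12}$$
Indeed, $f/(3\Lambda)$ and $g/(3\Lambda)$ are convex combinations of indicators of sets of measure at most $\delta_0/2$. Any two such sets lie in a common set of measure $\delta_0$.

**Theorem 5.2.** *Assume Hypothesis 5.1. There are absolute constants $A_0,N_0$ such that, for fixed $N\ge N_0$, $0<s\le e^{-8}$ and $1\le F\le e^{\sqrt N}$, it is NP-hard to distinguish*
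$$\mathrm{OPT}(c)\le A_0\frac{\ln F+2s}N\sqrt{\frac{\ln(N/s)}{\ln(1/s)}}\,\|\mathcal X\|^2\qquad\text{from}\qquad\mathrm{OPT}(Fc)\ge\frac s{10}\|\mathcal X\|^2.$$

Theorem 1.2 follows by evaluating the error of the algorithm's output. Take $F=1+\varepsilon$ and $s=20\varepsilon$ for (a), and $s=e^{-8}$ for (b).

For the proof, put $\delta=(\ln F+2s)/N$ and $\ell=\ln(1/s)$. Let $b\ge20$ be the least integer with $e^{2b}\ge1024\ln(10N/s)/\ell$. Then
$$e^b=O\big(\sqrt{\ln(N/s)/\ell}\big)=O(\sqrt{\ln N}).$$
The notation $O_*$ hides constants that depend only on $N,s,F$. We choose $\gamma$ last.

### 5.1 A noncommuting gadget

Let $k=b^3$ and $\mathcal L=(\mathbf 1^\perp)^{\otimes k}\subset\mathbb R^{[b]^k}$. In this section, $P$ is the projector onto $\mathcal L$. For $a\in[b]^k$, define
$$U_a=\{\omega\in[b]^k:\omega_l\ne a_l\text{ for all }l\},\qquad\mathcal L_a=\bigotimes_l\{u\in\mathbf 1^\perp:u_{a_l}=0\}.$$
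Let $D_a$ be the coordinate projector onto $U_a$. Vectors in $\mathcal L_a$ are supported on $U_a$.

The set $U_a$ has measure $\pi=(1-1/b)^k$. The subspace $\mathcal L_a$ has relative dimension $\nu=(1-1/(b-1))^k$ in $\mathcal L$. We have
$$\frac\pi\nu=\Big(1+\frac1{b(b-2)}\Big)^k\le e^{b+3},\qquad\nu\ge e^{-2b^2}\ge3\delta,$$
where the last inequality uses $N\ge N_0$.

**Lemma 5.3.** *For uniform $a$ and every density matrix $\varrho$ on $\mathcal L$,*
$$\mathbb E_a(\operatorname{Tr}\varrho D_a)^2\le\pi e^{-2b},\qquad\mathbb E_a[D_aPD_a]\preceq\pi e^{-b}I.$$

*Proof.* First consider one tensor factor. The diagonal entries of $\varrho$ sum to one and are at most $1-1/b$, so their squares sum to at most $(1-1/b)^2+b^{-2}$. Therefore
$$\mathbb E_a(1-\varrho_{aa})^2\le(1-1/b)(1-2/b^2).$$
For $k$ factors, write $a=(a_1,a')$. Apply this homogeneous bound to the positive semidefinite partial trace of $\varrho(I\otimes D_{a'})$ over the last $k-1$ factors, and induct. The result is $\pi(1-2/b^2)^k\le\pi e^{-2b}$.

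For one factor, $\mathbb E_a[D_aPD_a]$ has diagonal entries $(b-1)^2/b^2$ and other entries $-(b-2)/b^2$. Its norm is $(b^2-b-1)/b^2\le(1-1/b)(1-1/b^2)$. Take the $k$-th tensor power. $\square$

If the projectors onto the $\mathcal L_a$ commuted, some common eigenvector would make the first expectation at least $\nu\ge\pi e^{-b-3}$. The gain from $e^{-b}$ to $e^{-2b}$ produces the square root in Theorem 5.2.

The following tail bound, proved in Appendix B, uses the two estimates separately.

**Lemma 5.4.** *Let $d\ge2$ and $\sigma,v,u>0$ satisfy $32\sigma^2\ln d\le u^2$. There is $\zeta_0(d,\sigma,v,u)>0$ with the following property. Suppose symmetric $d\times d$ martingale differences $\Delta_1,\dots,\Delta_q$ satisfy*
$$\|\Delta_i\|\le\zeta_0,\qquad\mathbb E_{i-1}\Delta_i^2\preceq\frac{\sigma^2}qI,\qquad\mathbb E_{i-1}(\operatorname{Tr}\varrho\Delta_i)^2\le\frac vq$$
*for every density matrix $\varrho$. Then $\Pr[\lambda_{\max}(\sum_i\Delta_i)\ge u]\le e^{-u^2/(32v)}$.*

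### 5.2 From a graph to a random vector

Let $q=\lceil2\delta/(\nu\delta_0)\rceil$ and $q'=\lceil2\pi q\rceil$. For small $\gamma$, we have $q\delta_0\le3\delta/\nu\le1$.

Draw $x=((a_i,v_i))_{i\le q}\in([b]^k\times V)^q$ and $\omega\in[b]^k$ uniformly and independently. Build a list $z$ as follows:

1. For $i=1,\dots,q$, append a random neighbor of $v_i$ if $\omega\in U_{a_i}$ and the list has fewer than $q'$ entries.
2. Pad the list to length $2q'$ with independent uniform vertices, and shuffle it.

Thus $z$ is uniform on $V^{2q'}$. Let $\mathcal H=\bigoplus_x\mathcal L$, with normalized trace $\operatorname{tr}$. The unit vector $\varphi=e_x\otimes Pe_\omega/\|Pe_\omega\|\in\mathcal H$ satisfies $\mathbb E\varphi\varphi^\top=I/\dim\mathcal H$.

**Lemma 5.5.** *In a Yes instance, there are a projector $Q$ on $\mathcal H$ and a set $T$ of lists with*
$$\operatorname{tr}Q=\delta':=\nu(1-(1-\delta_0)^q)\ge\delta,\qquad\Pr[z\in T]=O(e^b\delta),\qquad\mathbb E\big[\|Q\varphi\|^2\mathbf 1_{z\notin T}\big]=O_*(\gamma).$$

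*Proof.* On the summand $x$, let $Q$ project onto $\mathcal L_{a_i}$ for the first $i$ with $v_i\in S$, and let it be zero if there is no such $i$. Its normalized trace is $\delta'\ge\nu q\delta_0/2\ge\delta$. Let $T$ consist of the lists that meet $S$. Then $\Pr[T]\le2q'\delta_0\le15\pi\delta/\nu$.

If $Q\varphi\ne0$, then $\omega\in U_{a_i}$ for that first index $i$. In this case $z\in T$, unless the step from $v_i$ leaves $S$ or the list fills up. The first event has probability at most $q\delta_0\gamma$. The second has probability at most $1/(\pi q)=O_*(\gamma)$ by Chebyshev's inequality. $\square$

**Lemma 5.6.** *In a No instance, if $\Pr[z\in T]\le s$ and $0\preceq E\preceq I$, then*
$$\mathbb E\big[\varphi^\top E\varphi\,\mathbf 1_{z\in T}\big]\le\tfrac12\operatorname{tr}E+\frac s{10N}+O_*(\gamma).$$

*Proof.* Let $u_i(\omega)$ be the probability of obtaining a list in $T$ when only the first $i$ pairs of $x$ are processed before padding. Then $u_0(\omega)\le s$ and $u_q(\omega)=\Pr[z\in T\mid x,\omega]$. Also,
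$$\dim\mathcal H\cdot\mathbb E[\varphi\varphi^\top\mathbf 1_{z\in T}]=\bigoplus_xP\operatorname{diag}(u_q)P.$$
It therefore suffices to show that $P\operatorname{diag}(u_q)P\preceq I/2$, except with probability $s/(10N)+O_*(\gamma)$ over $x$.

*Increments.* Fix $\omega$ and the first $i-1$ pairs, and write $u=u_{i-1}(\omega)$. If the list is full, then $u_i=u$ and we set $f=0$ below. Otherwise, the probability of $T$ given the $n\ge q'$ padding vertices is a symmetric function $\psi:V^n\to[0,1]$ with mean $u$. Let $f(v)$ be its conditional mean given that the first argument is $v$, minus $u$. Then
$$u_i(\omega)-u=\mathbf 1[\omega\in U_{a_i}]\,(Gf)(v_i),\qquad\mathbb Ef=0,\qquad n\|f\|^2\le1.$$
The last bound is Bessel's inequality.

Fix a small $\zeta\le s$ depending only on $N,s,F$. Let $f_0=f\mathbf 1[|f|\le\zeta]$, $f^\flat=f_0-\mathbb Ef_0$ and $f^\sharp=f-f^\flat$.

*Large values.* The set $U=\{|f|>\zeta\}$ has measure at most $1/(n\zeta^2)=O_*(\delta_0)$. Apply (12) to $\mathbf 1_U$ and $G\mathbf 1_U$ to obtain
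$$\|Gf^\sharp\|^2\le\|G\mathbf 1_U\|^2=O_*(\gamma\delta_0).\tag{13}$$

*Small values.* Let $Y$ be the sum of $f^\flat$ over the padding vertices, and let $w=n\|f_0\|^2=\mathbb E[\psi Y]$. For $t=1/(2(u+s))$ we have $|tf^\flat|\le1$, so $\ln\mathbb Ee^{tY}\le t^2w$. If $u>0$, the entropy inequality for the density $\psi/u\le1/u$ gives
$$w\le\frac ut\big(t^2w+\ln(1/u)\big)\le\frac w2+2(u+s)^2\ell.$$
If $u=0$, then $w=0$. In both cases,
$$\frac{\|Gf^\flat\|^2}{(u+s)^2}\le\frac{4\ell}n\le\frac{2\ell}{\pi q}.\tag{14}$$

*Two martingales.* Concavity of the logarithm and $\ln(1+t)\le t$ give
$$\ell\,u_q(\omega)-\ln2\le\ln\frac{u_q(\omega)+s}{u_0(\omega)+s}\le\sum_i\frac{u_i(\omega)-u_{i-1}(\omega)}{u_{i-1}(\omega)+s}=Y^\flat_\omega+Y^\sharp_\omega.\tag{15}$$
Here $Y^\flat$ and $Y^\sharp$ collect the contributions of $f^\flat$ and $f^\sharp$, and both are sums of martingale differences. By (13), $\mathbb E(Y_\omega^\sharp)^2=O_*(\gamma)$. So $\max_\omega|Y_\omega^\sharp|\le1$ except with probability $O_*(\gamma)$.

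The matrix $P\operatorname{diag}(Y^\flat)P$ has increments $\Delta_i=PD_{a_i}\operatorname{diag}(h_\omega(v_i))P$. The functions $h_\omega=Gf^\flat/(u+s)$ are determined by the first $i-1$ pairs, obey (14), and satisfy $|h_\omega|\le2\zeta/s$. Since $\varrho_{\omega\omega}\ge0$, the triangle inequality in $L^2(V)$ and Lemma 5.3 give
$$\mathbb E_{i-1}(\operatorname{Tr}\varrho\Delta_i)^2\le2\ell e^{-2b}/q.$$
Let $\Gamma$ be the Gram matrix of the $h_\omega$, and let $\circ$ denote the entrywise product. The Schur product theorem and Lemma 5.3 give
$$\mathbb E_{i-1}\Delta_i^2=P\big(\mathbb E_a[D_aPD_a]\circ\Gamma\big)P\preceq(2\ell e^{-b}/q)I.$$

Apply Lemma 5.4 with $d=b^k$ and threshold $\ell/4$, taking $\zeta$ small enough. Its condition holds because $\ell\ge8$ and $128b^3\ln b\le e^b$ for $b\ge20$. Thus $P\operatorname{diag}(Y^\flat)P\preceq(\ell/4)I$, except with probability
$$\exp(-\ell e^{2b}/1024)\le s/(10N).$$
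Outside the two exceptional events, (15) gives
$$\|P\operatorname{diag}(u_q)P\|\le\frac14+\frac{1+\ln2}\ell\le\frac12.\qquad\square$$

### 5.3 From a random vector to a tensor

To encode a distribution in one tensor, we attach labels that suppress cross terms. Appendix B constructs them.

**Lemma 5.7.** *Let $N\ge3$, and let $p>\max(N,2J)$ be prime. There are explicit unit tensors $\mathcal T_1,\dots,\mathcal T_J\in(\mathbb R^p)^{\otimes N}$ such that, for all $m\ne n$ and $\|A_m\|,\|B_n\|\le1$,*
$$\Big|\langle\mathcal T_e,A_mB_n\mathcal T_{e'}\rangle-\mathbf 1_{e=e'}\frac{\operatorname{Tr}A_m\operatorname{Tr}B_n}{p^2}\Big|\le\frac4{\sqrt p}.$$

*Proof of Theorem 5.2.* Draw $z$, and then draw $\varphi_1,\dots,\varphi_N$ independently from the conditional law of $\varphi$ given $z$. The outcomes $e=(z,\varphi_1,\dots,\varphi_N)$ have probabilities $w_e$, and their number $J$ is polynomial in $|V|$. Take a prime $p\ge(NJ|V|)^3$ of polynomial size, and set
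$$\mathcal X=\sum_e\sqrt{w_e}\,(\varphi_1\otimes\dots\otimes\varphi_N)\otimes\mathcal T_e\in(\mathcal H\otimes\mathbb R^p)^{\otimes N}.$$
Each mode has dimension $I_0=p\dim\mathcal H$. Let $c$ be the size of the shape with all ranks equal to $(1-\delta')I_0$.

The accumulated errors from Lemma 5.7 are $O(N^2J/\sqrt p)=o(1)$ as $|V|\to\infty$. In particular, $\|\mathcal X\|^2=1+o(1)$. Rounding the entries to rationals changes all reconstruction errors by $o(1)$.

*Yes instances.* Discard $Q\otimes I$ in each mode. By Lemmas 5.5 and 5.7, the error is at most
$$\mathbb E\min\Big(1,\sum_n\|Q\varphi_n\|^2\Big)+o(1)\le O(e^b\delta)+O_*(\gamma)+o(1).$$
For small $\gamma$, this gives the first alternative.

*No instances.* Consider a decomposition of size at most $Fc$. Let $Q_n$ be its discarded projectors, of relative ranks $\delta_n$. Then
$$\sum_n\delta_n\ge1-\prod_n(1-\delta_n)\ge1-Fc/I_0^N\ge1-e^{-2s}-o(1)\ge s.$$
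Let $E_n$ be the normalized partial trace of $Q_n$ over $\mathbb R^p$, so $0\preceq E_n\preceq I$ and $\operatorname{tr}E_n=\delta_n$. Define
$$g(z)=\sum_n\mathbb E[\varphi^\top E_n\varphi\mid z],\qquad\tau=\mathbb E\frac g{1+g}.$$
Form $\mathcal Y$ from $\mathcal X$ by dividing each summand by $1+g(z)$. With $K=\sum_nQ_n$, Lemma 5.7 gives
$$\langle\mathcal X,K\mathcal Y\rangle=\tau+o(1),\qquad\|K\mathcal Y\|^2\le\mathbb E\frac{g+g^2}{(1+g)^2}+o(1)=\tau+o(1).$$
The tensor $K\mathcal Y$ is orthogonal to $\prod_n(I-Q_n)\mathcal X$. By Cauchy–Schwarz, the error is at least $\tau-o(1)$.

Let $T=\{z:g(z)\ge1\}$. If $\Pr[T]>s$, then $\tau\ge s/2$. Otherwise, Lemma 5.6 gives
$$\tau\ge\tfrac12\mathbb E[g\mathbf 1_{z\notin T}]\ge\tfrac12\Big(\tfrac12\sum_n\delta_n-\frac s{10}\Big)-O_*(\gamma)\ge\frac s5-O_*(\gamma).$$
For small $\gamma$, this gives the second alternative. $\square$

## A Missing analysis from Section 3

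*Proof of Lemma 3.2.* For a system $M$ of measurements, let $M(a)$ be the tuple $(\sum_za_n(z)M_{n,z})_n$. Let $v(M)$ be the least number such that every $A\in\mathcal W$ equals $M(a)$ for some $a$ with $\|a\|^2\le v(M)\|A\|^2$.

Start with the matrices $(e_i\pm e_j)(e_i\pm e_j)^\top/(4I_n)$, over all ordered pairs $i,j$ and both signs. They sum to $I$ and span the symmetric matrices. Their value $v_0$ is polynomially bounded in the $I_n$ and the condition numbers of the $\rho_n$. Hence $\log v_0$ is polynomial in the input length.

*Update.* For a joint outcome $z$ of all modes other than $n$, let $Y_z$ be the mode-$n$ Gram matrix of $\prod_{m\ne n}M_{m,z_m}^{1/2}\mathcal X$. Let $M'_{n,z}$ solve $\rho_nM'_{n,z}+M'_{n,z}\rho_n=2Y_z$. Explicitly,
$$M'_{n,z}=\int_0^\infty e^{-t\rho_n/2}\,Y_z\,e^{-t\rho_n/2}\,dt\succeq0.$$
Since $\sum_zY_z=\rho_n$, these matrices form a measurement. For symmetric $B_n$,
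$$\operatorname{Tr}(\rho_nB_nM'_{n,z})=\operatorname{Tr}(B_nY_z)=\Big\langle\mathcal X,B_n\prod_{m\ne n}M_{m,z_m}\mathcal X\Big\rangle.$$
In particular, the new outcome has the same weight as the joint outcome $z$.

Given $A=M(a)$, set $a'_n(z)=\frac1{N-1}\sum_{m\ne n}a_m(z_m)$. The last identity gives $\langle B,M'(a')\rangle=\langle B,\Omega A\rangle$ for every $B$, so $M'(a')=\Omega A$. Expanding the square gives
$$\|a'\|^2=\frac{\|a\|^2}{N-1}+\frac{N-2}{N-1}\langle A,\Omega A\rangle\le\frac{\|a\|^2}{N-1}+\|A\|^2.$$
The inverse of $\Omega$ on $\mathcal W$ has norm at most $N^{1/3}$. Therefore
$$v(M')\le N^{2/3}\Big(\frac{v(M)}{N-1}+1\Big)\le\frac{v(M)}2+N^{2/3}.$$

*Sparsification.* The value $v(M)$ depends only on the operator $MM^*$, where $M^*$ is the adjoint of $a\mapsto M(a)$. In mode $n$, its quadratic form is
$$\sum_z\frac{(\operatorname{Tr}\rho_nA_nM_{n,z})^2}{\operatorname{Tr}\rho_nM_{n,z}}.$$
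This form is determined by $\sum_zM_{n,z}\otimes M_{n,z}/\operatorname{Tr}(\rho_nM_{n,z})$. Contracting that tensor with $\rho_n$ recovers $\sum_zM_{n,z}$.

Each summand is homogeneous of degree one in $M_{n,z}$. Carathéodory's theorem for cones therefore gives a nonnegative rescaling of the $M_{n,z}$ that preserves the sum and leaves at most $I_n^4$ nonzero terms. Gaussian elimination finds it. The rescaled family is a measurement, and $v$ is unchanged.

Alternating the two steps $\lceil\log_2(1+v_0)\rceil$ times gives $v\le1+2N^{2/3}\le3N^{2/3}$. Each update produces at most $\prod_mI_m^4$ outcomes per mode. $\square$

## B Missing analysis from Section 5

*Proof of Lemma 5.4.* Put $\beta=4\ln d/u$ and $t=u/(8\beta v)$. Let $S_i=\sum_{j\le i}\Delta_j$ and $\varrho=e^{\beta S_{i-1}}/\operatorname{Tr}e^{\beta S_{i-1}}$. The Golden–Thompson inequality gives
$$\operatorname{Tr}e^{\beta S_i}\le(1+Y)\operatorname{Tr}e^{\beta S_{i-1}},\qquad Y=\operatorname{Tr}(\varrho e^{\beta\Delta_i})-1.$$
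For small $\zeta_0$, we have $|tY|\le1$ and $|Y-\beta\operatorname{Tr}\varrho\Delta_i|\le\beta^2\operatorname{Tr}\varrho\Delta_i^2$. Hence
$$\mathbb E_{i-1}Y\le\frac{\beta^2\sigma^2}q,\qquad\mathbb E_{i-1}Y^2\le\frac{2\beta^2v+2\beta^4\zeta_0^2\sigma^2}q.$$
Use $(1+Y)^t\le e^{tY}\le1+tY+t^2Y^2$, and take $\zeta_0$ with $2t\beta^2\zeta_0^2\le1$. This gives
$$\mathbb E(\operatorname{Tr}e^{\beta S_q})^t\le d^t\exp(2t\beta^2\sigma^2+2t^2\beta^2v).$$
We have $\ln d=\beta u/4$, and the hypothesis gives $2\beta\sigma^2\le u/4$. By Markov's inequality, the probability in question is at most
$$\exp(-t\beta u/2+2t^2\beta^2v)=e^{-u^2/(32v)}.\qquad\square$$

*Proof of Lemma 5.7.* Let $\chi$ be the Legendre symbol modulo $p$, and let $t_1,\dots,t_J$ be distinct quadratic nonresidues. For $x\in\mathbb F_p^N$, define
$$\mathcal T_e(x)=p^{-(N-1)/2}\,\mathbf 1\Big[\sum_jx_j=0\Big]\,\chi\Big(\Big(\sum_jjx_j\Big)^2-t_e\Big).$$
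These are unit tensors. With $x$ uniform on $\sum_jx_j=0$, the inner product in the lemma equals
$$\sum_{h\in\mathbb F_p}\mathbb E_x\Big[A_m(x_m,x_m+h)\,B_n(x_n,x_n-h)\,\chi\Big(f_h\Big(\sum_jjx_j\Big)\Big)\Big],$$
where $f_h(u)=(u^2-t_e)((u+(m-n)h)^2-t_{e'})$.

Since $N\ge3$, the coordinates $x_m$ and $x_n$ are independent and uniform. If $e=e'$, the term $h=0$ is therefore $\operatorname{Tr}A_m\operatorname{Tr}B_n/p^2$. In every other term, $f_h$ is a squarefree quartic. For such a polynomial, the bound of Weil (1948) states that $|\sum_u\chi(f_h(u))\psi(u)|\le4\sqrt p$ for every additive character $\psi$.

Choose a third mode $l$, eliminate $x_l$, and fix all remaining coordinates other than $x_m$ and $x_n$. The argument of $f_h$ becomes $(m-l)x_m+(n-l)x_n$ plus a constant. The resulting sign matrix in $(x_m,x_n)$ is a circulant up to row and column permutations, so its norm is at most $4\sqrt p$. By Cauchy–Schwarz over $h$, the other terms total at most
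$$4\sqrt p\,\|A_m\|_F\|B_n\|_F/p^2\le4/\sqrt p.\qquad\square$$
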